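# Horizon-Free Loss Bounds for Option-Based Abstractions of Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy lost when a stochastic shortest path (SSP) problem is replaced by an abstraction whose states are clusters and whose actions are options. The bound of Isaza, Szepesvári, Bulitko, and Greiner (2008) multiplies the variation of the value function inside the clusters by the horizon. We remove this factor in two settings. For a single policy, the states of each cluster can be weighted so that the abstract value function is a best piecewise constant approximation of the true one. For all goals at once, we construct a random abstraction whose error per step decays exponentially in the length of its links. We prove that this rate is optimal up to an absolute constant, even among abstract models with arbitrary costs and transition probabilities. For clusters of size $k$ and horizon $H$, links of length $(1+o(1))\log H/\log\frac{k}{k-1}$ are necessary and sufficient for an error that does not grow with $H$.

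## 1 Introduction and Motivation

We consider an agent that must reach many different goals in one stochastic environment, such as a unit on a game map or a robot with noisy actuators. Because the dynamics stay fixed, the agent can prepare a smaller model once and reuse it. Isaza et al. (2008) do this by grouping states into clusters and linking nearby clusters with options (Sutton, Precup, & Singh, 1999). Their main theorem compares the value function of a ground policy with that of an abstract policy.

The difficulty is that an abstract model forgets where in a cluster the agent is. Each abstract step can then introduce an error as large as the variation of the value function in that cluster, and these errors add up on the way to the goal. The resulting horizon factor appears in their bound and in later analyses (Section 6). It can make the bounds vacuous on long problems, where abstraction is most wanted.

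Two observations allow us to avoid this accumulation. First, when only one policy has to be modeled, weighting a cluster toward its expensive states pushes the abstract value up, and weighting it toward its cheap states pushes the value down. These corrections are always strong enough to cancel the error inherited from later clusters.

Second, when all goals must share one model, we can let each cluster stand for one randomly chosen state. An option that ends at such a state loses no information. If clusters have at most $k$ states, a trajectory misses the chosen states of $L$ different clusters with probability at most $(1-1/k)^L$. Thus slightly longer options give a much more accurate model.

The paper contributes (i) a bound for a single policy in which the state abstraction term is the smallest possible, (ii) a goal-independent abstraction with guarantees on both its values and the policies it induces, and (iii) a matching lower bound that applies to every abstract model with links of the same length.

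Section 2 gives the definitions and the three theorems. Section 3 builds the goal-independent abstraction, and Section 4 shows how to plan with it. Section 5 describes the problems behind the lower bound. Section 6 reviews earlier work, and Section 7 discusses limitations. The proofs are in the appendices.

## 2 Problem Formulation and Theory

This section fixes the notation, recalls the earlier bound, and states our results.

**Definition 1** A *Markov decision process* (MDP) has a finite set $X$ of $n$ states, finite action sets, transition probabilities $p(y|x,a)$, and positive costs. Making a state $g$ absorbing and free of cost gives the *SSP with goal $g$*. A stationary policy $\pi$ is *proper* if it reaches $g$ almost surely from every state. Its expected total cost is $v_\pi$, and its expected number of steps is $w_\pi$.

We use the following standard fact (Bertsekas & Tsitsiklis, 1996, Chapter 2). If a proper policy exists, then some proper stationary policy is optimal among all policies, and the optimal value function $v_g^*$ satisfies Bellman's equation. We write $w_g(x)$ for the least value of $w_\pi(x)$ over optimal policies. The MDP is *communicating* if a proper policy exists for every goal.

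**Definition 2** An *option* is a policy together with a rule that terminates it, almost surely, after at least one step. Both may depend on the history since the option started.

**Definition 3** Fix a partition of $X$ into *clusters* $S_i$, and let $[x]$ be the cluster of $x$. An *abstraction* is an MDP whose states are the clusters, and whose actions at $i$ are attached to options that can start anywhere in $S_i$. To plan for $g$, we make $[g]$ the abstract goal. A tilde marks abstract quantities.

A function $u$ on clusters extends to states by $(Eu)(x)=u([x])$. For a weight $w$ that is positive outside $g$, let $\|v\|_w=\max_{x\ne g}|v(x)|/w(x)$.

First consider one proper policy $\pi$, with $\{g\}$ a cluster by itself. Choose a distribution $\mu_i$ on each cluster. Start $\pi$ from $\mu_i$ and run it until it leaves $S_i$. Let $\tilde c_\pi(i)$ be the expected cost and $\tilde P_\pi(i,\cdot)$ the distribution of the cluster entered. This defines the *aggregated chain*, whose value function is $\tilde v_\pi$. Let $(Av)(x)=\sum_y\mu_{[x]}(y)v(y)$.

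For a proper abstract policy $\tilde\pi$, Theorem 1 of Isaza et al. (2008) states

$$
\|v_\pi-E\tilde v_{\tilde\pi}\|_{w_\pi}\le \frac{\|Av_\pi-v_\pi\|_{w_\pi}}{1-\gamma_\pi}+\lambda_\pi\frac{\varepsilon_{\pi,\tilde\pi}}{1-\tilde\gamma_\pi}. \tag{1}
$$

Here $1/(1-\gamma_\pi)=\max_x w_\pi(x)$ is the horizon, and $1/(1-\tilde\gamma_\pi)$ is the horizon of the aggregated chain. The factor $\lambda_\pi$ compares the step counts of the two chains. The quantity $\varepsilon_{\pi,\tilde\pi}$ is a distance between $(\tilde c_\pi,\tilde P_\pi)$ and the costs and transitions $(\tilde c_{\tilde\pi},\tilde P_{\tilde\pi})$ of $\tilde\pi$.

The printed statement does not restrict $\mu$, but a restriction is needed. Take the path $3\to2\to1\to g$ with unit costs, and merge states 1 and 3 with weights $1/4$ and $3/4$. Let $\tilde\pi$ reproduce the aggregated chain, so that $\varepsilon_{\pi,\tilde\pi}=0$. The merged cluster has abstract value 7, so the left side of (1) is at least 6. The right side is $4.5$. Our first result shows that a suitable $\mu$ gives a much stronger conclusion than (1).

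Call $w$ *excessive* if $w(g)=0$, $w>0$ elsewhere, and $\sum_y p(y|x,\pi(x))w(y)\le w(x)$ for all $x$. Examples are $w_\pi$, $v_\pi$, and the function equal to 1 outside $g$.

**Theorem 1** Let $\pi$ be proper, let $w$ be excessive, and put $\rho=\min_u\|v_\pi-Eu\|_w$. There are distributions $\mu_i$, each supported on at most two states, for which the aggregated chain is proper and

$$
\|v_\pi-E\tilde v_\pi\|_w=\rho .
$$

For a proper policy $\tilde\pi$ of any abstraction, define

$$
\varepsilon=\max_{i\ne[g]}\frac{\big|\big(\tilde c_{\tilde\pi}-\tilde c_\pi+(\tilde P_{\tilde\pi}-\tilde P_\pi)\tilde v_\pi\big)(i)\big|}{\tilde c_{\tilde\pi}(i)} .
$$

If $\varepsilon<1$, then

$$
\|v_\pi-E\tilde v_{\tilde\pi}\|_w\le\frac{\rho+\varepsilon\|v_\pi\|_w}{1-\varepsilon}. \tag{2}
$$

Since $Av_\pi$ is constant on clusters, $\rho\le\|Av_\pi-v_\pi\|_w$ for every $\mu$. The state abstraction term of (1) therefore loses its entire horizon factor, and no abstract value function can do better. For $w=w_\pi$, the norm $\|v_\pi\|_w$ is at most the largest immediate cost. The relative residual $\varepsilon$ measures model mismatch differently from $\varepsilon_{\pi,\tilde\pi}$, but both vanish when $\tilde\pi$ reproduces the aggregated chain.

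These weights depend on $\pi$ and on the goal. We now turn to abstractions that must serve every goal, and no longer require goals to be clusters by themselves. Suppose the MDP is communicating and every cluster has at most $k\ge2$ states. Write $d(x,y)=v_y^*(x)$ and

$$
D=\max\{d(x,y):[x]=[y]\}.
$$

By the triangle inequality for $d$, the number $D$ is exactly the largest variation of an optimal value function within a cluster. Hence $D/2\le\max_g\|Av_g^*-v_g^*\|_\infty\le D$ for every $\mu$. So $D$ is the goal-independent counterpart of the numerator in (1).

**Definition 4** Cluster $i$ is *connected* to $j$ if some action at a state of $S_i$ can lead into $S_j$. The *distance* from $i$ to $j$ is the length of a shortest directed path of connections. An abstraction has *radius $L$* if each of its transitions covers distance at most $L$. A *random abstraction* is drawn before the goal is known.

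Options that end on leaving their cluster give radius 1. Define

$$
q=1-\frac1k,\qquad \theta=q^L\Big(\frac1k+\frac1L\Big).
$$

Let $\hat v_g(x)$ be the expected ground cost of executing an optimal abstract policy from $x$, as specified in Section 4.

**Theorem 2** For every communicating MDP, every partition into clusters of at most $k$ states, and every $L\ge1$, there is a random abstraction of radius $L$ such that, for all $x$ and $g$,

$$
\mathbb E\,\big|v_g^*(x)-\tilde v_g^*([x])\big|\le 2D\big(1+\theta\,w_g(x)\big),
$$

$$
\mathbb E\,\hat v_g(x)-v_g^*(x)\le 2D\big(2+\theta\,w_g(x)\big).
$$

For every draw, the same bounds hold without expectations if $\theta$ is replaced by $1/L$. Moreover, let $H=\max_{x,g}w_g(x)$, $0<\delta<1$ and $L\ge k\ln(4n^2H/\delta)$. With probability at least $1-\delta$,

$$
\max_g\|v_g^*-E\tilde v_g^*\|_\infty\le3D,\qquad \max_g\|\hat v_g-v_g^*\|_\infty\le5D .
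$$

The theorem has no action abstraction term and needs no assumption that options behave similarly from different states of a cluster. The rate $1/L$ is what one expects from taking fewer abstract steps. The exponential rate comes from the random choice.

Definition 3 does not tie abstract costs or probabilities to the behavior of the options. A better construction might therefore use average weights, corrected costs, or transitions designed to encode the forgotten state. The next theorem shows that none of these improves the rate.

**Theorem 3** Let $k\ge2$, $L\ge1$ and $\beta\ge0$. There is a communicating MDP, with clusters of at most $k$ states and $D=1$, that has the following property. For every random abstraction of radius $L$, there are $x$ and $g$ with $w_g(x)\le250\,kL(\beta+1)/\theta$ and

$$
\mathbb E\,\big|v_g^*(x)-\tilde v_g^*([x])\big|>\beta+\frac{\theta}{10}\,w_g(x).
$$

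Thus the best possible error per step is between $D\theta/10$ and $2D\theta$, whatever additive constant is allowed. In particular, at radius 1 the dependence on the goal in Theorem 1 cannot be removed.

**Corollary 1** Fix $k$. Let $L^*(H)$ be the least radius at which every instance has a random abstraction with expected value error at most $4D$ whenever $w_g(x)\le H$. As $H\to\infty$,

$$
L^*(H)=(1+o(1))\,\frac{\log H}{\log\frac{k}{k-1}}.
$$

Indeed, by Theorem 2 it suffices that $2q^LH\le1$. By Theorem 3 with $\beta=4$, it is necessary that $H<1250\,kL/\theta\le1250\,k^2Lq^{-L}$.

## 3 Abstracting an SSP

This section constructs the abstraction of Theorem 2 in three steps. To *go to $y$* means to follow an optimal policy for $y$ until $y$ is reached. We do this only from states in the cluster of $y$, so the expected cost is at most $D$.

**Step 1:** *Mark.* Number the states of each cluster. Independently for each cluster $i$, draw a number uniformly from $\{1,\dots,k\}$. If a state of $S_i$ has that number, *mark* it and make it the *representative* $r_i$. Otherwise let $r_i$ be the first state, and mark nothing. Every state is marked with probability exactly $1/k$.

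**Step 2:** *Generate Options.* Let $B_i$ be the union of the clusters at distance less than $L$ from $i$. For each $y\in S_i$, stationary policy $\sigma$ on $B_i$, and set $F\subseteq B_i$, define an option with three phases:

1. Go to $y$.
2. Follow $\sigma$ for at least one step, until the state is in $F$ or outside $B_i$.
3. Go to the representative of the cluster where phase 2 ended.

Keep the triples $(y,\sigma,F)$ for which phase 2 ends almost surely.

**Step 3:** *Compute Models.* The cost of an abstract action at $i$ is the expected cost of its option started from $r_i$. Its transition probabilities give the distribution of the final cluster.

Phase 2 ends within distance $L$ of $i$, so the abstraction has radius $L$. Taking $F=B_i$ gives an action with positive probability of following any specified connection. The abstraction is therefore communicating.

With at most $a$ actions per ground state, cluster $i$ has at most $k(2a)^{|B_i|}$ options. For fixed $k$ and $L$ and bounded degree, this number does not depend on $n$.

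## 4 Planning with an Abstraction

Given a goal $g$, the planner solves the abstract SSP with goal $[g]$. The agent executes the options selected by an optimal abstract policy. If it starts in $[g]$, or an option ends there, it goes to $g$. It stops whenever it visits $g$, which can only reduce its cost.

Every option ends at a representative. Consequently, the abstract model describes each option after the first exactly. Starting the first option from $x$ instead of $r_{[x]}$ affects only phase 1 and adds at most $D$. The final approach to $g$ adds at most $D$ more. Hence, for every draw,

$$
v_g^*(x)\le\hat v_g(x)\le\tilde v_g^*([x])+2D. \tag{3}
$$

It remains to bound $\tilde v_g^*$ from above. The options can imitate any ground policy by pausing at the marked states it visits. A detour is needed only if the policy travels distance $L$ without meeting a mark. Appendix B counts these detours.

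## 5 Worst-Case Evaluation

This section describes the MDP of Theorem 3. The position within a cluster, which we call the *lane*, will depend on information that the cluster itself does not retain.

### 5.1 Dynamics

Put $T=2L$ and $\Sigma=\mathbb Z_k^h$, with inner products taken modulo $k$. The integers $h,J$ and a cost $K>0$ are chosen in Appendix C.

A *main cluster* is a pair $(t,a)$, with level $t\in\{0,\dots,JT\}$ and word $a\in\Sigma^{JT}$. Its states are $(t,a,\ell)$ for lanes $\ell\in\mathbb Z_k$. *Block $j$* consists of the levels $(j-1)T<t\le jT$. There are two kinds of action, each of cost 1.

- *Switch* moves to any chosen lane of the current cluster.
- *Advance*, from $(t-1,a,\ell)$, draws $b\in\Sigma$ uniformly, replaces the letter $a_t$ by $b$, and moves to level $t$. The new lane is $\ell+\langle a_t,b\rangle$. If $t$ is the first level of a block, the new lane is $\langle a_t,b\rangle$ instead.

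There is one exception. At a state $x$ of level $jT$, with $j\ge1$, *advance* first *exits* with probability $1/(J-j+1)$, and otherwise proceeds as above. Exiting leads to the first state of a *tail*: a path of $L$ new states belonging to $x$, joined by unit-cost steps. We call $x$ the exit state and $[x]$ the exit cluster. Each tail state is a cluster by itself.

For a word $s$, we also write $s$ for the start state $(0,s,0)$ and for its cluster. Every main cluster reachable from $s$ through main clusters is reached along a unique path. Without switches, the lane on arrival at $(t,a)$ in block $j$ is

$$
\ell_s(t,a)=\sum_{(j-1)T<t'\le t}\langle s_{t'},a_{t'}\rangle .
$$

We use this formula to define $\ell_s$ on all clusters of positive level. The distribution $p_s$ of the exit cluster does not depend on switches. Each block is the exit block with probability $1/J$.

### 5.2 Goals

We add the following *test goals*, each a cluster by itself. From the end of the tail of $x$, one action leads to test goal $g$ at cost $J+1+f_g(x)$.

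- For the reference goal $g_0$, set $f_{g_0}=0$.
- For each cluster $i$ at an exit level there is a goal $g_i$, with $f_{g_i}(x)=K$ if $x\in S_i$ and $0$ otherwise.
- For each word $s$ there is a goal $g_s$. At $x=(jT,a,\ell)$, set $f_{g_s}(x)=-(J-j+1)$ if $\ell\ne\ell_s(jT,a)$, and $0$ otherwise.

Finally, each test goal has an action to every state, at cost $K+J+1$. The MDP is communicating, all costs are at least 1, and $D=1$.

The goals $g_i$ force an accurate abstraction to reproduce the distribution of exit clusters. The goal $g_s$ then detects whether the abstraction, started from $s$, exits in the wrong lane.

## 6 Related Work

Tsitsiklis and Van Roy (1996) bound the error of discounted state aggregation by the variation inside clusters divided by $1-\gamma$. Li and Bertsekas (2025) extend this to soft aggregation, and the bound of Guan, Maity, and Tsiotras (2026) has the same horizon factor. Van Roy (2006) showed that weighting by invariant distributions improves performance loss bounds. Scherrer (2010) showed that a best Euclidean approximation arises from a suitable oblique projection. Theorem 1 differs in attaining the best maximum-norm error with probability weights inside each cluster, so that the result is still a Markov chain. The passage from this fact to (2) is a standard residual argument; see Hansen and Abdoulahi (2015) for related SSP bounds.

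Abel et al. (2020), Jothimurugan, Bastani, and Alur (2021), and Cipollone, Iocchi, and Leonetti (2025) bound the loss of combined state and option abstractions in discounted problems. These bounds take some measure of option or model error as given and amplify it by the horizon. Lobel and Parr (2024) determine the tight amplification of a given per-step model error. Theorem 2 instead constructs options for an arbitrary partition, and Theorem 3 identifies the least error achievable by any model. Jothimurugan et al. and Yao and Tsiotras (2026) also adapt the distribution of initial states from experience, without a horizon-free guarantee.

Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998) obtain exact option models by keeping all boundary states of the regions. Parr (1998) studies collections of local policies that serve many tasks. We use both ideas, but keep only one state per cluster. Planning between landmarks appears in Kaelbling (1993) and in Mann, Mannor, and Precup (2015). The observation that a random sample meets every long path of interest is due, in graph algorithms, to Ullman and Yannakakis (1991). Our marking step applies their idea to stochastic trajectories. Appendix C uses the classical fact that an inner product is nearly uncorrelated with products of functions of its two arguments (Chor & Goldreich, 1988). We know of no earlier determination of the trade-off between radius and error.

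## 7 Discussion and Future Directions

The weights in Theorem 1 are computed from $v_\pi$. The theorem describes what aggregation can represent, and does not give a faster way to evaluate $\pi$.

Theorem 2 controls the number of abstract states and the length of the links, but its number of options is exponential in $|B_i|$. We claim no speed-up in planning. It would be useful to know when a small subset of these options retains the exponential rate.

The MDP in Theorem 3 has exponentially many states and some very large costs. The theorem concerns abstract values and directed distance. It leaves open whether smaller radii suffice for restricted classes such as grids, or when only the cost of the induced policy matters.

## 8 Conclusions

The horizon factor in the loss of option-based abstractions can be avoided. For one policy, suitable weights attain the best piecewise constant approximation. For all goals together, the optimal error per step at radius $L$ is of order $D(1-1/k)^L(1/k+1/L)$, and randomly chosen representatives attain it.

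## Appendix A: Proof of Theorem 1

All functions below vanish at the goal, and vectors and matrices are restricted to the other states or clusters. Let $c(x)$ be the expected cost of following $\pi$ from $x$ until it leaves $[x]$. Let $P(x,\cdot)$ be the distribution of the state it enters. Then $v_\pi=c+Pv_\pi$. Since $w$ is a nonnegative supermartingale along trajectories of $\pi$, optional stopping gives $Pw\le w$.

For each cluster, define

$$
\underline u_i=\max_{x\in S_i}\big(v_\pi(x)-\rho w(x)\big),\qquad
\overline u_i=\min_{x\in S_i}\big(v_\pi(x)+\rho w(x)\big),
$$

attained at $x_i^-$ and $x_i^+$ respectively. The box $\underline u\le u\le\overline u$ is exactly the set of best approximations, so it is nonempty. For $u$ in the box, put $Q_u=c+PEu$. Then

$$
|Q_u-v_\pi|=|P(Eu-v_\pi)|\le\rho Pw\le\rho w .
$$

In particular, $Q_u(x_i^+)\le\overline u_i$ and $Q_u(x_i^-)\ge\underline u_i$.

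The map $\Gamma(u)_i=\max\{\underline u_i,Q_u(x_i^+)\}$ is therefore a continuous monotone map of the box into itself. Its iterates from $\underline u$ increase to a fixed point $u$. For each $i$, either $u_i=Q_u(x_i^+)$, or

$$
Q_u(x_i^+)<u_i=\underline u_i\le Q_u(x_i^-).
$$

In both cases $u_i$ is the average of $Q_u$ under some distribution $\mu_i$ on $\{x_i^-,x_i^+\}$. With these weights, $u=\tilde c_\pi+\tilde P_\pi u$.

It follows that $\sum_{t<m}\tilde P_\pi^t\tilde c_\pi=u-\tilde P_\pi^mu$ stays bounded as $m$ grows. Since $\tilde c_\pi>0$, the aggregated chain is proper, and $u=\tilde v_\pi$. This proves the first claim.

For (2), let $b=\tilde c_{\tilde\pi}+\tilde P_{\tilde\pi}\tilde v_\pi-\tilde v_\pi$. By definition of $\varepsilon$, we have $|b|\le\varepsilon\tilde c_{\tilde\pi}$. Hence

$$
|\tilde v_{\tilde\pi}-\tilde v_\pi|=\Big|\sum_{t\ge0}\tilde P_{\tilde\pi}^tb\Big|\le\varepsilon\tilde v_{\tilde\pi}.
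$$

The left side $\Delta$ of (2) thus satisfies $\Delta\le\rho+\varepsilon\|E\tilde v_{\tilde\pi}\|_w\le\rho+\varepsilon(\|v_\pi\|_w+\Delta)$. Rearranging gives (2). ∎

## Appendix B: Proof of Theorem 2

Fix $g$ and $x\ne g$; the case $x=g$ is immediate. Fix an optimal policy $\pi$ with $w_\pi(x)=w_g(x)$. Let $x=x_0,\dots,x_\tau=g$ be its trajectory, which is independent of the marks.

Define *pauses* $0=t_0<t_1<\cdots$ as follows. The time $t_{j+1}$ is the first time after $t_j$ at which the state is marked, equals $g$, or lies outside $B_{[x_{t_j}]}$. A pause after time 0 is *forced* if its state is neither marked nor $g$. Let $Z$ count the forced pauses, and let $\bar Z(x,g)$ be its expectation over the trajectory, with the marks fixed.

**Lemma 1** For every draw, $\tilde v_g^*([x])\le v_g^*(x)+2D+2D\bar Z(x,g)$.

*Proof.* Define

$$
\Phi(y)=\tilde v_g^*([y])-d(r_{[y]},y),\qquad \kappa(y)=d(y,r_{[y]})+d(r_{[y]},y).
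$$

Run $\pi$ from $y\ne g$ to its next pause. Let $C$ be the cost and $Y$ the state reached. This is phase 2 of the option $(y,\pi,F)$, where $F$ consists of the states of $B_{[y]}$ that are marked or equal to $g$. The option was kept because $\pi$ is proper.

If $[y]\ne[g]$, the abstract Bellman equation gives

$$
\Phi(y)\le\mathbb E_y\big[C+d(Y,r_{[Y]})+\tilde v_g^*([Y])\big]=\mathbb E_y\big[C+\kappa(Y)+\Phi(Y)\big].
$$

If $[y]=[g]$, the same inequality holds because $\Phi(y)\le0$ and the middle expression is nonnegative.

Iterate over the pauses. Since $\Phi$ is bounded and $\tau$ has finite expectation,

$$
\Phi(x)\le v_g^*(x)+\mathbb E_x\sum_{j\ge1}\kappa(x_{t_j})+\Phi(g).
$$

We have $\kappa=0$ at marked states and $\kappa\le2D$ everywhere. At the final pause, $\kappa(g)+\Phi(g)=d(g,r_{[g]})\le D$. Finally, $\tilde v_g^*([x])\le\Phi(x)+D$. ∎

**Lemma 2** For each fixed trajectory, $Z\le\tau/L$, and the expectation of $Z$ over the marks is at most $\theta\tau$.

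*Proof.* Suppose $t_{j+1}$ is forced. Distance from $[x_{t_j}]$ increases by at most one per step. So during $(t_j,t_{j+1}]$ the trajectory visits at least $L$ clusters other than $[x_{t_j}]$, and all its states are unmarked. In particular, $t_{j+1}-t_j\ge L$. This proves the first claim, and shows that $Z=0$ if $\tau<L$.

Assume $\tau\ge L$. Let $U_t$ be the following event: after time $t$, the trajectory visits at least $L$ clusters other than $[x_t]$, and it enters each of the first $L$ of them for the first time after $t$ at an unmarked state. This event is impossible for $t>\tau-L$. It has probability at most $q^L$ and is independent of whether $x_t$ is marked.

A forced pause $t_{j+1}$ implies $U_{t_j}$. Either $j=0$, or $j\ge1$ and $x_{t_j}$ is marked, or $t_j$ is itself forced.

In the last case, no state in $(t_{j-1},t_{j+1}]$ is marked, and at least $L+1$ distinct clusters occur during $[t_j,t_{j+1}]$. Therefore $U_t$ holds for every $t\in(t_{j-1},t_j]$. These intervals are disjoint for different $j$, and each contains at least $L$ times. Combining the three cases,

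$$
Z\le\mathbf 1_{U_0}+\sum_{t=1}^{\tau-L}\mathbf 1_{U_t}\Big(\mathbf 1\{x_t\text{ is marked}\}+\frac1L\Big).
$$

The expectation is at most $q^L+(\tau-L)\theta$. This is at most $\tau\theta$ because $L\theta\ge q^L$. ∎

Lemma 1 and (3) give, for every draw,

$$
|v_g^*(x)-\tilde v_g^*([x])|\le2D(1+\bar Z),\qquad 0\le\hat v_g(x)-v_g^*(x)\le2D(2+\bar Z).
$$

By Lemma 2, $\bar Z\le w_g(x)/L$ and $\mathbb E\bar Z\le\theta w_g(x)$. This proves the bounds for fixed $x$ and $g$.

For the last claim, $\theta\le2e^{-L/k}$ gives $\mathbb E\sum_{x,g}\bar Z(x,g)\le n^2\theta H\le\delta/2$. By Markov's inequality, all the $\bar Z(x,g)$ are at most $1/2$ with probability at least $1-\delta$. ∎

## Appendix C: Proof of Theorem 3

Put $\eta=1/20$ and $\alpha=\theta/10$. Choose $h$ so that $2^{-h/2}\le\eta k^{-T}$. Let $N=(J+1)L$ be the least multiple of $L$ that is at least $220\,kL(\beta+1)/\theta$; this defines $J$. We choose $K$ in Step 2.

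We will use one elementary calculation. Consider $2L$ independent trials, each failing with probability $q$. A run of $L$ failures either begins at the first trial, or begins at one of the next $L$ trials immediately after a success. These events are disjoint. So such a run occurs with probability

$$
q^L(1+L/k)=L\theta . \tag{4}
$$

In particular, $L\theta\le1$, and $N+L+1\le250\,kL(\beta+1)/\theta$.

**Step 1:** *Ground values.* For every test goal, never switching is optimal. This is clear for $g_0$ and $g_i$, whose costs do not depend on lanes.

For $g_s$, switches in block $j$ can change only the final cost of an exit in that block, because the next block resets the lane. The change is at most $J-j+1$. Given the history at the first such switch, that exit has probability $1/(J-j+1)$. The expected gain is thus at most the cost of one switch. Passing through another test goal is also never useful.

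Extend $f_g$ to tails by giving each tail state the value at its exit state. Then $v_g^*-v_{g_0}^*=f_g$ on tails, and

$$
v_{g_i}^*(s)-v_{g_0}^*(s)=Kp_s(i),\qquad v_{g_s}^*(s)=v_{g_0}^*(s). \tag{5}
$$

For test goals, $w_g\le N+L+1$ everywhere and $w_g\le L$ on tails.

Write $e_g(x)=|v_g^*(x)-\tilde v_g^*([x])|$. Suppose, for a contradiction, that a random abstraction of radius $L$ satisfies

$$
\mathbb E\,e_g(x)\le\beta+\alpha w_g(x)\quad\text{for all states }x\text{ and test goals }g. \tag{6}
$$

Its values for test goals are then finite almost surely. For each draw, fix a proper optimal stationary abstract policy $\tilde\pi$ for $g_0$.

**Step 2:** *The abstraction reproduces the exit clusters.* Every test goal is at distance more than $L$ from every main cluster. So $\tilde\pi$, started at $s$, visits a tail before any test goal. Let $\nu_s$ be the distribution of the first tail state visited. Write $\nu_s\varphi$ for the mean of a function $\varphi$, and $\nu_s(i)$ for the probability of exit cluster $i$. Abstract transitions follow paths of connections, so $\nu_s(i)=0$ whenever $p_s(i)=0$.

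For any test goal $g$, one may follow $\tilde\pi$ until it reaches a tail and act optimally afterwards. For $g_0$ this is optimal. Subtracting the two costs gives

$$
\tilde v_g^*(s)-\tilde v_{g_0}^*(s)\le\nu_s(\tilde v_g^*-\tilde v_{g_0}^*).
$$

Replacing abstract values by ground values, we obtain

$$
v_g^*(s)-v_{g_0}^*(s)-\nu_sf_g\le e_g(s)+e_{g_0}(s)+\nu_s(e_g+e_{g_0}). \tag{7}
$$

Let $R$ be the sum of $e_g(x)$ over all states and test goals. Applying (5) and (7) to $g_i$ gives $p_s(i)-\nu_s(i)\le R/K$ for all $s$ and $i$. Both distributions have total mass one, so $|p_s(i)-\nu_s(i)|\le nR/K$.

By (6), $\mathbb ER\le n^2(\beta+\alpha(N+L+1))$. Neither this bound nor the probabilities $p_s(i)$ depend on $K$. By Markov's inequality, we can therefore choose $K$, independently of the abstraction, so that with probability at least $1-\eta$,

$$
(1-\eta)p_s(i)\le\nu_s(i)\le(1+\eta)p_s(i)\quad\text{for all }s,i. \tag{8}
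$$

In Steps 3 and 4, fix a draw satisfying (8).

**Step 3:** *Each cluster must guess a lane.* Let $i$ be a cluster in block $j$. Suppose $\tilde\pi$, started at $i$, exits in block $j$ at state $x$. There is a unique path of clusters from $i$ to $[x]$, and advancing along it permutes the lanes. Hence exactly one lane of $i$ leads to $x$ without switches.

Let $m_i(\ell)$ be the probability, starting from $i$, of exiting in block $j$ with this lane equal to $\ell$. Let $\hat\ell_i$ maximize $m_i$. This choice does not depend on $s$.

Call $i$ *bad for $s$* if $\ell_s(i)\ne\hat\ell_i$. In that case,

$$
m_i(\ell_s(i))\le\tfrac12\sum_\ell m_i(\ell).
$$

Call an exit state $x$ *wrong for $s$* if its lane differs from $\ell_s([x])$. If $i$ is bad and reachable from $s$, then at least half of the probability of exiting from $i$ in block $j$ goes to wrong states.

Let $W_{s,j}$ be the set of exit clusters in block $j$ whose path from $s$ contains $L$ consecutive bad clusters of that block. Before exiting, the abstract chain visits only clusters on the path to its exit cluster. It moves at most $L$ positions along this path, or into the tail, in one transition. It therefore cannot exit through $W_{s,j}$ without visiting a bad cluster of block $j$.

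The strong Markov property at the first such visit, together with (8), gives

$$
\nu_s(\text{wrong exit in block }j)\ge\tfrac12\nu_s(W_{s,j})\ge\tfrac12(1-\eta)\,p_s(W_{s,j}). \tag{9}
$$

**Step 4:** *The guesses are nearly independent of the true lanes.* Let $s$ and $a$ be independent uniform words, and put

$$
i_t=(t,\;a_1\cdots a_t\,s_{t+1}\cdots s_{JT}).
$$

Conditional on exiting in block $j$, the ground path from $s$ has the distribution of $i_0,\dots,i_{jT}$. Let $Y\in\mathbb Z_k^T$ have coordinates $Y_t=\ell_s(i_t)-\hat\ell_{i_t}$ for $t$ in block $j$.

Let $\omega$ be a primitive $k$th root of unity, and let $\xi\in\mathbb Z_k^T$ be nonzero. Let $t$ be the last level with $\xi_t\ne0$. Condition on all letters except $s_t$ and $a_t$. Earlier clusters do not involve $a_t$, and $i_t$ does not involve $s_t$. Among the lanes up to level $t$, only $\ell_s(i_t)$ involves either letter. Thus

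$$
\omega^{\xi\cdot Y}=\phi(s_t)\,\psi(a_t)\,\omega^{\xi_t\langle s_t,a_t\rangle}
$$

for functions $\phi,\psi$ of modulus one. By the Cauchy–Schwarz inequality, the squared modulus of the conditional expectation is at most

$$
\mathbb E_{s_t}\Big|\mathbb E_{a_t}\,\psi(a_t)\,\omega^{\xi_t\langle s_t,a_t\rangle}\Big|^2\le\mathbb P\big(\xi_t(b-b')=0\big)\le2^{-h},
$$

where $b,b'$ are independent and uniform in $\Sigma$. The last inequality holds because the solutions of $\xi_ty=0$ form a proper subgroup of $\mathbb Z_k$.

So $|\mathbb E\,\omega^{\xi\cdot Y}|\le2^{-h/2}$ for every nonzero $\xi$. By Fourier inversion, every value of $Y$ has probability at least $k^{-T}-2^{-h/2}\ge(1-\eta)k^{-T}$. Cluster $i_t$ is bad exactly when $Y_t\ne0$. By (4), the average of $p_s(W_{s,j})$ over $s$ is therefore at least $(1-\eta)L\theta/J$.

Combining this with (9) and the definition of $f_{g_s}$,

$$
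\operatorname{avg}_s\big(-\nu_sf_{g_s}\big)\ge\sum_{j=1}^J(J-j+1)\frac{(1-\eta)^2L\theta}{2J}=\frac{(1-\eta)^2N\theta}{4}. \tag{10}
$$

**Step 5:** *The contradiction.* Apply (7) with $g=g_s$. By (5), its left side is $-\nu_sf_{g_s}$. On the event (8), each tail state belonging to exit cluster $i$ has $\nu_s$-probability at most $(1+\eta)p_s(i)$. There are $kL$ such states for each $i$.

Use this bound on the right side of (7), average over $s$, and take expectations over the event (8). By (6) and (10),

$$
\frac{(1-\eta)^3N\theta}{4}\le2\big(\beta+\alpha(N+L+1)\big)+2(1+\eta)\,kL\,(\beta+\alpha L).
$$

We have $(1-\eta)^3/4-1/5>1/70$, $\alpha L\le1/10$, and $kL\ge2$. The inequality therefore implies

$$
\frac{N\theta}{70}\le3.1\,kL(\beta+1),
$$

that is, $N\theta\le217\,kL(\beta+1)$. This contradicts the choice of $N$. Hence (6) fails for some state and test goal, and every such pair satisfies the bound on $w_g(x)$ in the theorem. ∎
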